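# Predicates That No Skill Can Detect: The Cost of Minimal Abstractions in Task-level Robot Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that invents predicates for its black-box skills must decide which distinctions between states to keep. A natural rule keeps only those that affect whether some sequence of skills succeeds. Such *behavioral* predicates always suffice for a sound and complete model of a finite scene. We ask whether they suffice for a small model, and show that they do not. Our main tool is an inequality that holds for every Boolean vocabulary, however large: when skills permute the states, the entropy of their effects is at least one eighth of the spectral gap times the entropy of the abstract state. We use it to construct a domain that has a model with 50 lifted operators and $O(N)$ ground operators, but in which every behavioral model needs $2^{\Omega(N)}$ ground operators. For the kind of operator learned by effect clustering, this gap is optimal up to the constant in the exponent. Moreover, every lifted model of the domain must store $\Omega(N/\log N)$ bits that no sequence of skills can detect. A gap appears even for a robot that serves one of two trays, where the smallest behavioral model has $2^{\Theta(\sqrt n)}$ operators.

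## 1 Introduction

A robot that plans with black-box skills needs predicates that summarize its state and operators that say how each skill changes them. The choice of predicates governs the number of operators. SkillWrapper (Yang et al., 2025) makes this dependence explicit. It requests a new predicate from a foundation model when it cannot tell a successful execution from a failed one, and it creates one operator for each distinct change in the predicates. Its authors report that one superfluous predicate can fragment these effect clusters, and their analysis allows exponentially many operators per skill.

Both the trigger and the failure mode suggest the same ideal: distinguish two states only if some sequence of skills succeeds from one and fails from the other. We call predicates that obey this rule *behavioral*. Other methods pursue the ideal directly, by merging interchangeable states before building a model (Dean & Givan, 1997; Ajith & Chamzas, 2026). A foundation model is not bound by the rule, since it names whatever it sees in an image. Is the extra information in its predicates ever *needed*?

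We show that it can decide whether a lifted model exists at all. The difficulty is that a lower bound must hold for every vocabulary, including exponentially large ones built from arbitrary functions of the state. Counting the predicates that a skill changes cannot work: with one indicator per state, every skill changes at most two. We instead bound the entropy of the change.

Our contributions are: *1)* a lower bound on effect entropy that does not depend on the number of predicates; *2)* a trade-off between effect entropy and the undetectable information in the abstract state; and *3)* two domains that separate behavioral from unrestricted models, with matching upper bounds on the exponent.

## 2 Formal Framework

We follow the setting of Yang et al. (2025), with finitely many states in each scene. Entropies are in nats.

**Environment.** A scene has a state set $\mathcal S$ and a set of skill instances. An instance $\omega$ succeeds exactly on its pre-success set $\mathcal I_\omega$, where it moves $s$ to $T(s,\omega)$. A failed execution leaves the state unchanged. A skill plan is *feasible* from $s$ if all its steps succeed.

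**Symbolic abstractions.** A vocabulary of $P$ ground predicates is an arbitrary map $\alpha:\mathcal S\to\{0,1\}^P$. A ground operator belongs to one skill instance. It has a conjunction of literals as its precondition, and disjoint add and delete sets. It *reproduces* a transition $s\to s'$ of its skill if its effects turn $\alpha(s)$ into $\alpha(s')$.

An operator is *tight* if its precondition requires each added predicate to be false and each deleted predicate to be true. SkillWrapper learns tight operators, since its effects are observed changes and its preconditions are intersections of literals.

A *lifted* model has one finite list of predicate and operator schemas for all scenes. Its number of ground operators is therefore polynomial in the number of objects. We do not count groundings that have a false static precondition.

**Exact models.** A model is *exact* if, for all $s$ and $\omega$, some operator of $\omega$ applies at $\alpha(s)$ if and only if $s\in\mathcal I_\omega$, and every applicable operator reproduces the transition. This is the step-by-step form of soundness and completeness.

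**Behavioral predicates.** Write $s\sim s'$ if the same skill plans are feasible from $s$ and $s'$, and call the equivalence classes simply *classes*. No experiment that observes only success and failure can distinguish two states in one class. A predicate is *behavioral* if it is constant on each class, and a model is behavioral if all its predicates are.

A vocabulary is *separating* if $\alpha(s)=\alpha(s')$ implies $s\sim s'$. By induction on plan length, the vocabulary of an exact model is separating. Our lower bounds use only this property and the fact that every successful transition is reproduced. They therefore also hold for arbitrary or overlapping preconditions.

**Problem statement.** How many more operators can an exact behavioral model need than an unrestricted exact model? There is a simple upper bound.

**Proposition 1.** *Suppose all states of a scene are reachable from one state, and the scene has an exact model with $K$ ground operators, all tight. Then it has an exact behavioral model with at most $K2^K$ ground operators, all tight.*

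*Proof.* A tight operator negates a fixed set of predicates. A reachable abstract state is thus determined by the parity of the number of uses of each operator. So there are at most $2^K$ abstract states, and hence at most $2^K$ classes. At most $K$ skill instances succeed on a class, and each maps it into a single class. Use the class indicators as predicates, with one operator for each class and successful instance. ∎

## 3 Method

We bound the number of operators through the entropy of their effects. We bound that entropy by mapping abstract states into Euclidean space, so that low-entropy changes become short steps. Appendix A contains the full proofs of all results sketched below.

### 3.1 Effect Entropy

Let $T_1,\dots,T_m$ be permutations of a finite set $S$ with $|S|\ge2$, and let $s$ be uniform on $S$. Their *spectral gap* is the largest $\lambda$ such that

$$\frac1m\sum_{i=1}^m\mathbb E\big(f(T_is)-f(s)\big)^2\ \ge\ 2\lambda\operatorname{Var}f(s)\qquad\text{for all }f:S\to\mathbb R. \tag{1}$$

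For $\alpha:S\to\{0,1\}^P$, the vector $\Delta_i=\alpha(T_is)-\alpha(s)\in\{-1,0,1\}^P$ records which predicates are added and deleted. It is the ground form of the quantity by which SkillWrapper clusters transitions. Define the *effect entropy*

$$h(\alpha)=\frac1m\sum_{i=1}^mH(\Delta_i).$$

If each $T_i$ is modeled by at most $K$ tight operators, then $h(\alpha)\le\ln K$. When transitions can be undone, general operators gain at most a factor of two.

**Lemma 1.** *If $a$ reproduces $s\to s'$ and $a'$ reproduces $s'\to s$, then $(a,a')$ determines $\alpha(s')-\alpha(s)$. In particular, if each $T_i$ is an involution whose transitions are reproduced by at most $K$ operators, then $h(\alpha)\le2\ln K$.*

*Proof.* A predicate changes from false to true exactly when $a$ adds it and $a'$ deletes it. The opposite change is symmetric. ∎

### 3.2 Surprisal Profiles

Let $\mu$ be a distribution on $\{0,1\}^P$, and put $\varphi(q)=\sqrt{\ln(1/q)}$. For $x$ in the support of $\mu$, define the *surprisal profile* $g^\mu(x)\in\mathbb R^P$ by

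$$g^\mu_j(x)=(2x_j-1)\,\varphi\big(\mu(x_j\mid x_1,\dots,x_{j-1})\big).$$

We write $g$ for $g^\mu$. The chain rule gives $\|g(x)\|^2=\ln(1/\mu(x))$. A predicate determined by earlier ones contributes nothing, which is why $P$ will not appear in our bounds.

**Lemma 2 (Stability).** *If $X$ and $X'$ are jointly distributed and both have law $\mu$, then*

$$\mathbb E\|g(X)-g(X')\|^2\le8H(X'-X).$$

*Proof sketch.* Conditioned on their difference, $X$ and $X'$ have identical profiles. Conditioning moves each profile by a mean squared distance of at most twice the information revealed. ∎

**Lemma 3 (Spread).** *If $X$ has law $\mu$, then*

*(a)* $\sum_j\operatorname{Var}g_j(X)\ge H(X)/2$;

*(b)* $\mathbb E\exp(-\|u-g(X)\|^2)\le\exp(-\tfrac38\|u\|^2)$ *for every* $u\in\mathbb R^P$.

*Proof sketch.* Reveal the coordinates in order. Both claims reduce to inequalities for one biased bit. ∎

### 3.3 Theoretical Analysis

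The two lemmas give our main inequality.

**Theorem 1 (Effect Entropy Bound).** *For any permutations of $S$ with spectral gap $\lambda$, any $P$, and any $\alpha:S\to\{0,1\}^P$,*

$$h(\alpha)\ \ge\ \frac\lambda8\,H(\alpha(s)).$$

*Proof.* Let $\mu$ be the law of $\alpha(s)$, which is also the law of each $\alpha(T_is)$. Apply Lemma 2, then (1) to each coordinate of $g\circ\alpha$, then Lemma 3(a):

$$8h(\alpha)\ge\frac1m\sum_i\mathbb E\|g(\alpha(T_is))-g(\alpha(s))\|^2\ge2\lambda\sum_j\operatorname{Var}g_j(\alpha(s))\ge\lambda H(\alpha(s)).\qquad∎$$

The constant cannot exceed $1/2$: the $n$ bit flips on $\{0,1\}^n$, with $\alpha$ the identity, have $\lambda=2/n$ and $h=\ln2$. The theorem also needs Boolean values. The translations of $\mathbb Z_M$ have $\lambda=1$, yet each changes the integer feature $s\in\{0,\dots,M-1\}$ by one of at most two amounts.

We next allow the vocabulary to keep information that the skills cannot detect. Suppose that $m$ skill instances succeed everywhere on a set $S\subseteq\mathcal S$ and permute it. They then permute the set $V$ of classes that meet $S$, and their gap on $V$ can be much larger than their gap on $S$. With $s$ uniform on $S$, define the *undetectable information* of a vocabulary by

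$$R=H\big(\alpha(s)\mid\text{the class of }s\big).$$

Behavioral vocabularies have $R=0$.

**Theorem 2 (Information Trade-off).** *Let $|V|\ge2$, and let $\lambda$ be the spectral gap on $V$. Every separating vocabulary satisfies*

$$(2R+1)\,h(\alpha)\ \ge\ \frac{\lambda}{86}\ln|V|.$$

*Proof sketch.* Apply about $(R+1)/\lambda$ random skills. Correlations between the initial and final classes then decay by more than $R$ nats of extra information can compensate for. By Lemma 3(b), the profile has moved a squared distance of order $\ln|V|$. By Lemma 2, each skill accounts for at most $8h(\alpha)$ of this on average. ∎

## 4 Separating Domains

### 4.1 The Vault

We use one result from coding theory (Gallager, 1963, Ch. 2). There is a constant $\delta>0$ such that, for every sufficiently large $N$ divisible by 6, some binary matrix with $r=N/2$ rows, $N$ columns, and six ones per row has a kernel $D\subseteq\mathbb F_2^N$ whose nonzero vectors all have weight at least $\delta N$. Fix such a matrix, and note that $\dim D\ge N/2$.

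A lobby contains two panels of $N$ switches, with settings $x,y\in\mathbb F_2^N$. A corridor with $r+1$ doors leads from the lobby to a vault. Door $k\le r$ is open when the six bits of $y$ selected by row $k$ have even sum. The last door is open when $\langle x,y\rangle=1$ in $\mathbb F_2$.

A state is a triple $(x,y,\ell)$, where the robot has passed $\ell$ doors, all of them open. In the lobby, where $\ell=0$, the skill `Flip(i)` negates $x_i$ and `Arm(i)` negates $y_i$. `Forward` passes the next door if it is open, and `Back` returns through the previous door. Every step can be undone, so there are no dead ends.

We measure all entropies with $s$ uniform on $S=\{(x,0,0):x\in\mathbb F_2^N\}$.

**Theorem 3 (Exponential Separation).**

*(a) The vault has an exact lifted model with 50 tight operators and predicates of arity at most two. It has at most $33N$ ground operators.*

*Now take any exact model with at most $K$ ground operators for each* `Flip(i)`.

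*(b) Its behavioral predicates have joint entropy at most $(8/\delta)\ln K$. If all its predicates are behavioral, then $K\ge2^{\delta N/16}$.*

*(c) Its undetectable information satisfies $(2R+1)\log_2K\ge\delta N/172$.*

*Proof sketch.* The small model tracks the switches, the robot, and $\langle x,y\rangle$. The last door can be reached only when $y\in D$, so the classes in $S$ are the cosets of $D^\perp$. The flips have gap at least $2\delta$ on these cosets, and Theorems 1 and 2 apply. ∎

With Proposition 1, this answers the question of Section 2 for tight models: in the worst case, making a model with $K$ operators behavioral takes $2^{\Theta(K)}$ operators. Both ends of the trade-off in (c) are attained up to constants. The model in (a) has $K=8$ and $R=O(N)$, and the model of Proposition 1 has $R=0$ and $\log K=O(N)$.

**Corollary 1.** *No exact lifted model of the vault is behavioral, whatever the arities of its predicates. Every exact lifted model has $R=\Omega(N/\log N)$, and its behavioral predicates have joint entropy $O(\log N)$.*

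*Proof.* A scene has at most $2N$ objects, namely $N$ switch indices and $r+2$ rooms. So $\log K=O(\log N)$ for a lifted model. Apply (b) and (c). ∎

The obstruction also affects approximate learning.

**Corollary 2.** *Fix a separating behavioral vocabulary for the vault. Suppose effect clustering turns $q$ transitions into tight lifted operators with at most $a$ parameters each. If $q(2N)^a\le2^{\delta N/16-1}$, then for at least a $\delta/8$ fraction of the* `Flip` *transitions from $S$, no applicable operator reproduces the transition.*

### 4.2 Two Trays

A gap also appears in an everyday domain. A kitchen has two trays, each with $n$ compartments. In the kitchen, `Put(i,t)` fills an empty compartment of tray $t$, and `Take(i,t)` empties a full one. `Serve(t)` carries tray $t$ to the table, and the robot does not return. At the table, `Add(i)` fills an empty compartment of the served tray, and `Remove(i)` empties a full one.

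The predicates `full(i,t)`, `served(t)`, and `kitchen` give an exact lifted model with five tight operators and $8n+2$ ground operators. After serving, however, no skill can detect which tray was served or what was left on the other one.

**Theorem 4 (Two Trays).** *The least number $K$ of ground operators in an exact behavioral model satisfies*

$$2^{(\sqrt n-1)/2}\ \le\ K\ \le\ 10n\cdot4^{\lceil\sqrt n\rceil}.$$

*With tight operators, at least $2^n$ are needed.*

*Proof sketch.* Few operators for `Add` and `Remove` force $K^2$ predicates to determine the served contents. The operators for `Serve` then let us repeatedly halve the number of nonconstant predicates while keeping a $1/(2K^2)$ fraction of the contents. The upper bound uses indicators of patterns on blocks of $\sqrt n$ compartments. ∎

**Discussion.** Two states from which a skill instance has different outcomes can always be distinguished by a behavioral predicate, namely its pre-success set. Yet in both domains, a learner that invents only behavioral predicates can never obtain an exact lifted model. In the vault, adding predicates later does not help, because Theorem 3(b) constrains the behavioral part of any vocabulary. The predicates that work, such as the position of one switch, are visible in an image. This gives a formal reason to let predicate invention draw on perception as well as on skill outcomes.

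## 5 Related Work

Konidaris et al. (2018) construct symbols from skills together with a factorization of the low-level state. Our results show that some input beyond the skills can be necessary for compactness (see Remark 1 in Appendix A.4). Bonet & Geffner (2020) fit lifted models to a given state graph, and Corollary 1 shows that minimizing those graphs first can eliminate every solution. Hartmanis & Stearns (1962) observed that state reduction can destroy the decomposition of a sequential machine, which is the closest earlier phenomenon we know. Behavioral vocabularies are also analogous to uniquely represented data structures, for which Buchbinder & Petrank (2003) prove time lower bounds in a comparison model.

Nebel (2000) proves that conditional effects cannot be compiled away with polynomial size and linear growth in plan length. His framework preserves plan existence and requires modular translations of states. Ours preserves individual steps and allows arbitrary predicates. Giving one skill several operators is known as label splitting in Petri net synthesis, and optimizing it is NP-complete (Schlachter & Wimmel, 2020).

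For injective integer labelings of an $M$-vertex expander, Alon et al. (2012) show that $\Omega(\log M)$ distinct edge sums are needed and that this can be attained. Alon et al. (2025) obtain polynomial bounds for random regular graphs over every abelian group. For Boolean labels and integer differences, Theorem 1 gives the polynomial bound $M^{\lambda/8}$ for every regular expander.

The quotient of the cube by the dual of a good code, and the computation of its gap, come from Khot & Naor (2006), who use them to bound metric distortion. Our use of the chain rule follows the pattern of Marton (1986). The halving argument for the trays resembles that of Yannakakis (1991), and the random sets resemble those of Håstad & Wigderson (2007).

## 6 Conclusion

The coarsest exact abstraction of a set of skills can need exponentially more operators than a finer one, under every choice of predicates. A lifted model may have to store a nearly linear amount of information that no skill can detect. These results concern operators with fixed add and delete sets, as learned by effect clustering. They do not apply to languages with numeric variables or with conditional effects inside a single operator. Finding an invention criterion that selects the useful undetectable predicates remains open.

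## Appendix A: Proofs

Outcomes of probability zero are omitted from all sums.

### A.1 Proof of Lemma 2

**One bit.** Let $\operatorname{kl}(p,q)$ be the relative entropy between Bernoulli distributions. We claim that, for $p\in(0,1]$ and $q\in(0,1)$,

$$p\,(\varphi(q)-\varphi(p))^2\le\operatorname{kl}(p,q). \tag{2}$$

For $p=1$ this is an equality. For $p<1$, let $F(q)$ be the right side minus the left side, and put $t=\varphi(p)/\varphi(q)$. Then $F(p)=0$, and

$$qF'(q)=p(1-t)-\frac{p-q}{1-q},\qquad p(1-t^2)=\frac{p\ln(p/q)}{\ln(1/q)}.$$

For fixed $q$, the function

$$p\mapsto\frac{p\ln(p/q)}{\ln(1/q)}-\frac{p-q}{1-q}$$

is convex and vanishes at $p=q$ and $p=1$. It is therefore nonpositive on $[q,1]$ and nonnegative on $(0,q]$.

If $q\le p$, then $1-t\le1-t^2$, so $F'(q)\le0$. If $q\ge p$, then $1-t\ge1-t^2$, so $F'(q)\ge0$. Hence $F$ is minimized at $q=p$, which proves (2).

**Many bits.** Let $\nu$ be a distribution supported within the support of $\mu$. Fix $j$ and a prefix of length $j-1$ with positive $\nu$-probability. Let $p$ and $q$ be the conditional probabilities that bit $j$ is 1 under $\nu$ and $\mu$.

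If $q\in\{0,1\}$, then $p=q$ and both profiles vanish in coordinate $j$. Otherwise apply (2) to each value of the bit. Since $\operatorname{kl}(1-p,1-q)=\operatorname{kl}(p,q)$, the conditional $\nu$-expectation of $(g_j^\mu-g_j^\nu)^2$ is at most $2\operatorname{kl}(p,q)$. The chain rule for relative entropy gives

$$\mathbb E_\nu\|g^\mu-g^\nu\|^2\le2\operatorname{KL}(\nu\,\|\,\mu). \tag{3}$$

**Conditioning on the effect.** Let $\Delta=X'-X$, and let $\nu_d$ and $\nu_d'$ be the laws of $X$ and $X'$ given $\Delta=d$. On this event,

$$g^{\nu_d}(X)=g^{\nu'_d}(X').$$

Indeed, if $d_j\ne0$, then $X_j$ and $X'_j$ are constant because they are Boolean, so both $j$th coordinates are zero. If $d_j=0$, then $X_j=X'_j$ and the two prefixes determine each other, so the conditional probabilities agree.

It follows that

$$\|g(X)-g(X')\|^2\le2\|g(X)-g^{\nu_\Delta}(X)\|^2+2\|g(X')-g^{\nu'_\Delta}(X')\|^2.$$

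Take expectations and use (3). The right side is at most $4I(X;\Delta)+4I(X';\Delta)\le8H(\Delta)$. ∎

### A.2 Proof of Lemma 3

Condition on $X_1,\dots,X_{j-1}$, and let $q$ be the conditional probability that $X_j=1$. Then $g_j(X)$ equals $\varphi(q)$ with probability $q$, and $-\varphi(1-q)$ otherwise.

**(a)** Put $A=q\ln\frac1q$ and $B=(1-q)\ln\frac1{1-q}$. The conditional second moment is $A+B$, which is the conditional entropy of $X_j$. The conditional mean is a difference of two nonnegative numbers, so its square is at most $\max\{qA,(1-q)B\}$.

We have $qA\le A$ and $qA\le q(1-q)\le B$, so $qA\le(A+B)/2$. By symmetry the same bound holds for $(1-q)B$. The conditional variance is thus at least $(A+B)/2$. The law of total variance gives

$$\operatorname{Var}g_j(X)\ge\tfrac12H(X_j\mid X_1,\dots,X_{j-1}).$$

Sum over $j$.

**(b)** By symmetry assume $u_j\ge0$, and put $z=e^{-u_j^2/2}$. The outcome $X_j=1$ contributes

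$$q\,e^{-(u_j-\varphi(q))^2}=e^{-\varphi(q)^2-(u_j-\varphi(q))^2}\le\min\{q,z\}$$

to the conditional expectation of $e^{-(u_j-g_j(X))^2}$. The other outcome contributes

$$(1-q)e^{-(u_j+\varphi(1-q))^2}\le(1-q)^2z^2.$$

As a function of $q$, the sum of these bounds is convex on $[0,z]$ and decreasing on $[z,1]$. Its value at $0$ is $z^2\le z$, so its maximum is at $q=z$. Using $z(1-z)\le1/4$ and $1-z\le\ln(1/z)$, this maximum is

$$z+(1-z)^2z^2\le z\Big(1+\frac{1-z}4\Big)\le ze^{(1-z)/4}\le z^{3/4}=e^{-3u_j^2/8}.$$

The bound holds for every prefix. Taking conditional expectations for $j=P,\dots,1$ proves (b). ∎

### A.3 Proof of Theorem 2

Assume $\lambda>0$, and write $h=h(\alpha)$, $L=\ln|V|$, and $\rho=4R+2$. Let $B$ be the class of $s$, and let $X=\alpha(s)$ have law $\mu$.

The probability mass function of $B$ is invariant under each $T_i$. By (1) on $V$ it is constant, so $B$ is uniform. Since $\alpha$ is separating, $X$ determines $B$. Hence $\mu(x)\le1/|V|$, and

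$$\|g(x)\|^2\ge L\quad\text{for every }x\text{ in the support of }\mu. \tag{4}$$

**Case 1: $\rho\le3L/8$.** Put $\theta=8\rho/(3L)\le1$ and $\tau=\rho/\lambda$. Apply to $s$ an independent word of uniformly chosen $T_i$, whose length is Poisson with mean $\tau$. Let $X'$ and $B'$ be the resulting abstract state and class.

Given the word, every intermediate state is uniform on $S$, and $X'-X$ is the sum of the one-step changes. Apply Lemma 2 and subadditivity of entropy for each word, then average over words:

$$\mathbb E\|g(X)-g(X')\|^2\le8\tau h. \tag{5}$$

The Gaussian kernel $\kappa(x,x')=e^{-\theta\|g(x)-g(x')\|^2}$ is positive semidefinite. It therefore equals $\langle\psi(x),\psi(x')\rangle$ for some unit vectors $\psi(x)$. Write $\mu(x\mid v)=\Pr[X=x\mid B=v]$, and define

$$\Psi(v)=\sum_x\mu(x\mid v)\psi(x),\qquad Q=\mathbb E\langle\Psi(B),\Psi(B')\rangle.$$

We bound $Q$ from both sides.

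The inner product $\langle\Psi(B),\Psi(B')\rangle$ is a sum of nonnegative terms, one of which is $\mu(X\mid B)\,\mu(X'\mid B')\,\kappa(X,X')$. Jensen's inequality and (5) give

$$Q\ge\exp(-2R-8\theta\tau h). \tag{6}$$

For the upper bound, let $(Wf)(v)=\frac1m\sum_if(T_iv)$ and $f_t=e^{t(W-I)}f$, so that $\mathbb E[f(B')\mid B]=f_\tau(B)$. If $f$ has mean zero, then so does $f_t$, and (1) gives

$$\frac{d}{dt}\mathbb Ef_t^2=-\frac1m\sum_i\mathbb E\big(f_t(T_iB)-f_t(B)\big)^2\le-2\lambda\,\mathbb Ef_t^2.$$

By Cauchy–Schwarz, $\mathbb E[f(B)f(B')]\le e^{-\lambda\tau}\mathbb Ef^2$. Apply this to each coordinate of $\Psi-\mathbb E\Psi$, whose mean squared norm is at most 1:

$$Q\le\|\mathbb E\Psi\|^2+e^{-\rho}.$$

Here $\|\mathbb E\Psi\|^2=\mathbb E\kappa(X,Y)$, where $Y$ is an independent copy of $X$. For fixed $x$, concavity of $t\mapsto t^\theta$, Lemma 3(b), and (4) give

$$\mathbb E\kappa(x,Y)\le\big(\mathbb Ee^{-\|g(x)-g(Y)\|^2}\big)^\theta\le e^{-3\theta L/8}=e^{-\rho}.$$

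Thus $Q\le2e^{-\rho}$. Comparing with (6),

$$\frac{64\rho^2h}{3\lambda L}=8\theta\tau h\ge\rho-2R-\ln2\ge\frac\rho2.$$

Therefore $(2R+1)h=\rho h/2\ge3\lambda L/256\ge\lambda L/86$.

**Case 2: $\rho>3L/8$.** Apply (1) to the indicator of each class and sum. This shows that a random $T_i$ changes the class with probability at least $\lambda(1-1/|V|)\ge\lambda/2$. Whenever it does, $\Delta_i\ne0$.

Each $\Delta_i$ has mean zero and entries in $\{-1,0,1\}$. Conditioned on $\Delta_i\ne0$, no value can therefore have probability above $1/2$. So $H(\Delta_i)\ge\Pr[\Delta_i\ne0]\ln2$, which gives $h\ge\lambda/3$. Hence $(2R+1)h=\rho h/2\ge\lambda L/16$. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

**The small model.** Number the rooms $0,\dots,r+1$. The fluent predicates are `up(i)` for $x_i$, `armed(i)` for $y_i$, `odd` for $\langle x,y\rangle$, and `at(k)`. The static predicates are `lobby(k)`, `vault(k)`, `next(k,k')`, and six binary predicates that name the six switches of the door into room $k$, for $1\le k\le r$.

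- `Flip(i)` requires the robot to be in the lobby. It has one operator for each of the eight assignments to `up(i)`, `armed(i)`, and `odd`. It negates `up(i)`, and also negates `odd` if `armed(i)` holds.
- `Arm(i)` has eight symmetric operators.
- `Forward` has one operator for each of the 32 even assignments to the next door's six switches. It has one more for the last door, which requires `odd`.
- `Back` has one operator.

Each move also requires the robot to be in the source room and not in the destination room. These 50 operators are tight, and the model is exact. They have $16N+32r+1+(r+1)\le33N$ groundings. This proves (a).

**The classes.** For $c\in D^\perp$, define $\sigma_c(x,y,\ell)=(x+c,y,\ell)$. The setting $x$ matters only at the last door. The robot reaches that door only when $y\in D$, and then $\langle x+c,y\rangle=\langle x,y\rangle$. So $\sigma_c$ permutes the states, preserves every pre-success set, and commutes with every skill. Hence $s\sim\sigma_c(s)$.

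Conversely, suppose $x+x'\notin D^\perp$, and choose $y\in D$ with $\langle x+x',y\rangle=1$. The plan that arms $y$ and then moves forward $r+1$ times is feasible from exactly one of $(x,0,0)$ and $(x',0,0)$. Thus $V=\mathbb F_2^N/D^\perp$, and

$$L:=\ln|V|=\ln|D|\ge(N/2)\ln2.$$

**The gap.** The characters $x\mapsto(-1)^{\langle x,y\rangle}$ with $y\in D$ form an orthonormal basis of the functions on $V$. By Parseval's identity,

$$\frac1N\sum_i\mathbb E\big(f(x+e_i)-f(x)\big)^2=\sum_{y\in D}\frac{4|y|}N\hat f(y)^2\ge4\delta\operatorname{Var}f.$$

So the flips have gap $\lambda\ge2\delta$ on $V$.

**The lower bounds.** The flips are involutions, so Lemma 1 gives $h(\alpha)\le2\ln K$. Let $\alpha_0$ consist of the behavioral predicates of $\alpha$. Its changes are functions of the changes of $\alpha$, so $h(\alpha_0)\le h(\alpha)$. Since $\alpha_0$ is a function on $V$, Theorem 1 applied to $V$ gives

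$$\tfrac\delta4H(\alpha_0(s))\le2\ln K.$$

If $\alpha_0=\alpha$, then $\alpha_0$ is injective on $V$ and has entropy $L$, so $K\ge2^{\delta N/16}$. This proves (b). Theorem 2 gives $(2R+1)\cdot2\ln K\ge\delta N\ln2/86$, which is (c). ∎

**Corollary 2.** Clustering produces at most $q$ lifted operators, and hence at most $M=q(2N)^a$ ground effects. Let $\varepsilon_i$ be the probability that $\Delta_i$ is not among these effects, and let $\varepsilon$ be the average of the $\varepsilon_i$. An applicable tight operator can reproduce a transition only if its effect equals the change.

Since $\Delta_i$ is a function of the class, it takes at most $|V|$ values. Conditioning on whether it is among the learned effects gives $H(\Delta_i)\le\ln2+\ln M+\varepsilon_iL$. By Theorem 1,

$$\delta L/4\le\ln(2M)+\varepsilon L.$$

The hypothesis gives $\ln(2M)\le\delta N\ln2/16\le\delta L/8$, so $\varepsilon\ge\delta/8$. ∎

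**Remark 1.** The proof of (b) uses only that the predicates in $\alpha_0$ are invariant under every $\sigma_c$. It therefore covers all predicates built from pre-success sets by Boolean operations and by images and preimages under skills.

**Remark 2.** Yang et al. exclude executions that begin in the skill's own success set, whereas our vault skills can be repeated immediately. Their convention is restored by requiring a `Retract` skill after every other execution. This adds one predicate and one operator to the small model. The effects of two consecutive operators compose to a single add and delete effect. So (b) and (c) hold with $K^2$ in place of $K$, where $K$ now also bounds the number of `Retract` operators.

### A.5 Proof of Theorem 4

A kitchen state is a pair $(u,v)$ of left and right contents. Each kitchen state is its own class, since the successful instances of `Take` and `Serve` identify it. Two table states are equivalent exactly when their served trays have the same contents. A behavioral exact model thus assigns an abstract state $f(w)$ to each served content $w\in\{0,1\}^n$, and $f$ is injective.

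**Tight operators.** Fix $u$. Serving the left tray sends the $2^n$ distinct abstract states $\alpha(u,v)$ to the single abstract state $f(u)$. These changes are distinct, and a tight operator realizes only one change.

**Lower bound.** Let the model have $K$ ground operators. Since `Add(i)` and `Remove(i)` undo each other, Lemma 1 shows that $f$ has at most $K^2$ distinct differences along edges of the cube. Their real span contains every difference $f(w)-f(w')$ and has dimension at most $K^2$. Projection onto some set of at most $K^2$ coordinates is injective on this span. Restrict the abstract states and the operators' effects to these coordinates. Then $f$ remains injective.

For nonempty $A\subseteq\{0,1\}^n$, let $p(A)$ count the coordinates of $f$ that are nonconstant on $A$. We claim that some $A^*\subseteq A$ satisfies

$$|A^*|\ge\frac{|A|}{2K^2},\qquad p(A^*)\le\frac{p(A)}2. \tag{7}$$

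For each $(u,v)\in A\times A$, choose operators that reproduce serving the left tray and serving the right tray. Some pair $(a,a')$ is chosen at least $|A|^2/K^2$ times. Let $J$ and $J'$ be the sets of coordinates that $a$ and $a'$ add or delete. Whenever this pair is chosen, $f(u)$ has the values written by $a$ on $J$, and $f(v)$ has the values written by $a'$ on $J'$. The two vectors agree outside $J\cup J'$.

For each assignment $z$ to the coordinates outside $J\cup J'$, let $A_z$ consist of those $w\in A$ for which $f(w)$ agrees with $z$ and with the values written by $a$. Define $A'_z$ in the same way using $a'$. The sets $A_z$ are pairwise disjoint, as are the sets $A'_z$, so

$$\frac{|A|^2}{K^2}\le\sum_z|A_z||A'_z|\le2|A|\max_z\min\{|A_z|,|A'_z|\}.$$

For the maximizing $z$, both sets have size at least $|A|/(2K^2)$. The nonconstant coordinates on $A_z$ lie in $J'\setminus J$, and those on $A'_z$ lie in $J\setminus J'$. They are therefore disjoint subsets of the nonconstant coordinates on $A$, and one of the two sets satisfies (7).

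Start from the whole cube and apply (7) $\lfloor2\log_2K\rfloor+1$ times. The resulting set has $p=0$, so it is a singleton by injectivity. Hence $2^n\le(2K^2)^{1+2\log_2K}$, which gives $n\le(1+2\log_2K)^2$.

**Upper bound.** Let $k=\lceil\sqrt n\rceil$, and split the compartments into at most $k$ blocks of size at most $k$. Use the following predicates, all of which are behavioral:

- `kitchen`;
- `pair(j,z,z')`, which holds in the kitchen when block $j$ has pattern $z$ on the left tray and $z'$ on the right tray;
- `has(j,z)`, which holds when block $j$ has pattern $z$ on a tray still in use, meaning either tray in the kitchen or the served tray at the table.

For `Put` and `Take` in block $j$, the true predicate `pair(j,z,z')` determines success and the whole effect. This takes at most $4n\cdot4^k$ operators. For `Add` and `Remove`, the precondition "not `kitchen` and `has(j,z)`" does the same, with at most $2n\cdot2^k$ operators.

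For serving the left tray, choose a set $Z_j$ of patterns for each block. Call $(j,z,z')$ *good* if $z\notin Z_j$ and either $z'\in Z_j$ or $z'=z$. Define an operator that requires `kitchen` and the negation of `pair(j,z,z')` for every triple that is not good. It deletes `kitchen`, every `pair` predicate, and `has(j,z)` for all $z\in Z_j$. Whenever it applies, it leaves exactly the left tray's patterns, so it reproduces the transition.

If the $Z_j$ are independent uniformly random sets, this operator applies to a given kitchen state with probability at least $4^{-k}$. With $2n\cdot4^k$ independent choices, the probability that some kitchen state is left uncovered is at most $4^ne^{-2n}<1$. So some collection of that size covers every kitchen state. The right tray is symmetric, and the total is at most $10n\cdot4^k$ operators. ∎
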